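# Dimension-free conjugate gradients for GLMMs with interactions, nested factors and random slopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fitting a generalized linear mixed model (GLMM) requires solving large sparse systems in the posterior precision matrix. Pandolfi, Papaspiliopoulos and Zanella bounded the effective condition number of this matrix, after Jacobi scaling, for additive random-intercept models on well-connected designs. They also showed that their condition fails in the presence of interactions or nested factors. We prove a dimension-free bound for models with any fixed collection of main effects, interactions, nested factors and random slopes. The design is random, the factors may be dependent, and the mean number of observations per effect may diverge, stay bounded or vanish. The small eigenvalues, which can be polynomially many, are all accounted for by one explicit subspace. A correction of the Jacobi preconditioner on this subspace has linear cost and makes the ordinary condition number bounded. Conjugate gradients then reach relative error $\epsilon$ in $O(N\log(1/\epsilon))$ operations with $N$ observations. Without the correction, the number of iterations can be unbounded even for additive models.

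## 1. Introduction

GLMMs describe a response through fixed effects and through random effects indexed by categorical factors. Applied models often go beyond one effect per factor. They include interactions, such as the deep interactions of Ghitza and Gelman (2013), factors nested in other factors, and slopes that vary across levels. Gibbs samplers, Laplace approximations and variational methods for these models all lead to linear systems in

$$
Q=T+V^\top\Omega V. \tag{1}
$$

Here $T$ is the prior precision, $V$ is the sparse design matrix with $N$ rows, and $\Omega$ is a diagonal matrix of positive weights.

Pandolfi, Papaspiliopoulos and Zanella (2024), henceforth PPZ, studied the conjugate gradient (CG) method for (1). Their main results, Theorems 4 and 6, concern $K$ additive random intercepts and constant weights. They bound the condition number of the Jacobi preconditioned matrix after $K$ small eigenvalues and two large ones are discarded, provided that every pair of factors forms a good expander.

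Three gaps remain.

1. By Theorem 5 of PPZ, the expansion hypothesis fails for interactions and nested factors. Random slopes are treated only numerically.
2. For independently missing cells, their theory covers two factors with mean degrees of order at least $\log^6$ of the number of levels.
3. A bound that discards eigenvalues does not by itself bound the number of iterations.

Theorem 1 below addresses all three, for designs whose cell probabilities are within a constant factor of uniform. It identifies how many eigenvalues must be discarded in a general model and bounds the rest of the spectrum, at any sparsity. It also gives a preconditioner of linear cost for which nothing needs to be discarded. Theorem 2 extends the deterministic criterion of PPZ to interactions.

Section 2 recalls the CG sampler, and Section 3 specifies the models and designs. The results are in Section 4. Sections 5 and 6 cover related work and limitations. The appendices contain a list of symbols and all proofs.

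## 2. Review of conjugate gradient sampling

If $b\sim\mathcal N(m,Q)$, the solution of $Q\theta=b$ has law $\mathcal N(Q^{-1}m,Q^{-1})$ (Papandreou and Yuille, 2010). For the matrix (1), drawing $b$ takes linear time, so only the cost of the solve is at issue.

Let $M$ be a positive definite preconditioner, and let $\kappa$ be the ratio of the extreme eigenvalues of $M^{-1}Q$. In exact arithmetic, the preconditioned CG iterates satisfy (Saad, 2003, Chapters 6 and 9)

$$
\|\theta^k-\theta\|_Q\le 2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^k\|\theta^0-\theta\|_Q. \tag{2}
$$

For a matrix with eigenvalues $\mu_1\le\dots\le\mu_p$, the *effective condition number* is $\kappa_{s+1,p-r}=\mu_{p-r}/\mu_{s+1}$.

## 3. Models with interactions and random slopes

There are $K$ factors, with $G_1,\dots,G_K$ levels. For $S\subseteq[K]$, a *cell of $S$* is a choice of one level for each factor in $S$. There are $G_S=\prod_{k\in S}G_k$ such cells. Observation $i$ lies in a cell $g_i$ of $[K]$, whose restriction to $S$ is $g_{i,S}$, and it has covariates $x_i\in\mathbb R^q$.

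**Model 1.** Fix a family $\mathcal S$ of $J$ subsets of $[K]$, called *terms*, and a matrix $A_S\in\mathbb R^{q\times q_S}$ for each term. The linear predictor is

$$
\eta_i=\sum_{S\in\mathcal S}x_i^\top A_S\,\theta_S(g_{i,S}),
\qquad \theta_S(a)\overset{\text{ind.}}{\sim}\mathcal N(0,T_S^{-1}),
$$

where each $T_S$ is a positive diagonal matrix. We normalize so that $|x_i|\le1$ and $\|A_S\|\le1$.

Write $\eta=V\theta=\sum_SV_S\theta_S$. The weights in (1) lie in an interval $[\omega_-,\omega_+]$ with $\omega_->0$. They may depend on the design and on the responses.

The model contains the following cases.

- The term $\emptyset$ carries the fixed effects. The model analyzed by PPZ has $x_i=A_S=1$ and $\mathcal S=\{\emptyset,\{1\},\dots,\{K\}\}$.
- Terms with several factors are interactions.
- Including $\{1\}$ and $\{1,2\}$ without $\{2\}$ nests $G_2$ sublevels in each level of factor 1.
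- The columns of $A_S$ select the covariates that have random slopes on $S$. These columns may be linearly dependent.

### 3.1. Design assumptions

Let $n$ be the nominal sample size, and fix $B\ge1$ and $\delta\in(0,1]$.

**Assumption 1.** The cells $g$ of $[K]$ are filled independently. The number of observations in $g$ is Poisson or Bernoulli with mean $m_g$. Given that number, their covariates are independent draws from a law that may depend on $g$. Moreover,

$$
m_g\le \frac{Bn}{G_{[K]}},\qquad m_g\,\mathbb E_g[xx^\top]\succeq\frac{n}{BG_{[K]}}I_q .
$$

Thus the factors may depend on each other and on the covariates. The sample size $N$ is of order $n$, except with exponentially small probability.

Put $d_S=n/G_S$, the order of the mean number of observations in a cell of $S$. Call $S$ *thick* if $d_S\ge\log^2n$, and *thin* otherwise.

**Assumption 2.** Every factor that belongs to a thin term has at least $n^\delta$ levels.

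No lower bound is placed on $d_S$. Factors with a bounded number of levels can be coded in $x$ through their joint indicators, so that their interactions become random slopes. Assumption 2 therefore allows every model formula in every regime $G_k\asymp n^{a_k}$ with fixed $a_k\ge0$.

Let $\mathcal S_1=\{S\in\mathcal S:G_S\le n\}$. We store all cells of the terms in $\mathcal S_1$, and only the observed cells of the other terms. The omitted coordinates are decoupled in $Q$. The resulting dimension $p$ is $O(N+n)$.

## 4. Spectral analysis and CG convergence

Let $D$ be the block diagonal part of $Q$, with one $q_S\times q_S$ block per cell. For random intercepts it is the usual Jacobi preconditioner. Denote by $\bar\mu_1\le\dots\le\bar\mu_p$ the eigenvalues of $\bar Q=D^{-1/2}QD^{-1/2}$.

### 4.1. Outlying eigenvalues of $\bar Q$

Some parameter directions cannot be seen in any design. Define

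$$
\mathcal Z=\Big\{z:\ z_S=0\text{ for }S\notin\mathcal S_1,\quad \sum_{S\in\mathcal S_1}A_Sz_S(g_S)=0\text{ for every cell }g\text{ of }[K]\Big\},
$$

and let $s=\dim\mathcal Z$. We have $Vz=0$ on $\mathcal Z$, so only the prior acts there.

When $\mathcal S_1=\mathcal S$, the additive model has $s=K$, which gives the small eigenvalues in Theorem 3 of PPZ. Two factors with their interaction have $s=G_1+G_2+1$.

### 4.2. Corrected Jacobi preconditioning

Let the columns of $Z$ be a basis of $\mathcal Z$, and set

$$
M^{-1}=D^{-1}+H,\qquad H=Z(Z^\top TZ)^{-1}Z^\top. \tag{3}
$$

Although $s$ may be a power of $n$, no system of order $s$ needs to be factorized.

To see this, use the analysis of variance decomposition $\theta_S=\sum_{R\subseteq S}\theta_S^R$. The component $\theta_S^R$ depends only on the factors in $R$, and its unweighted average over each of them is zero. For a set $R$ contained in some term of $\mathcal S_1$, collect the terms $S\in\mathcal S_1$ with $S\supseteq R$, and define:

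- $\theta^R$, the stack of the components $\theta_S^R$;
- $A^R$, the horizontal concatenation of the matrices $A_S$;
- $T^R=\operatorname{diag}(T_S)$ and $G^R=\operatorname{diag}(G_SI_{q_S})$;
- $F_R$, a matrix whose columns are a basis of $\ker A^R$.

These four matrices have bounded size.

**Proposition 1.** We have $s=\sum_R\dim(\ker A^R)\prod_{k\in R}(G_k-1)$. At each cell $a$ of $R$,

$$
(Hb)^R(a)=F_R\,(F_R^\top G^RT^RF_R)^{-1}F_R^\top G^R\,b^R(a). \tag{4}
$$

For a fixed model, $M^{-1}$ can be set up and applied in $O(N+n)$ operations.

The correction uses only averages over margins of tables. It requires no knowledge of the sampling means $m_g$.

### 4.3. Random designs

Let $T_*$ be the smallest prior precision among the thin terms, with $T_*=\infty$ if there are none.

**Theorem 1.** Consider Model 1 under Assumptions 1 and 2. There are constants $C$ and $n_0$, depending only on $K$, $(A_S)_{S\in\mathcal S}$, $B$ and $\delta$, such that the following holds for $n\ge n_0$ with probability at least $1-n^{-2}$. Simultaneously for all $T$ and $\Omega$, with

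$$
\Lambda=C\left(\frac{\omega_+}{\omega_-}+\frac{\omega_+}{T_*}\right),
$$

we have:

**(a)** $\Lambda^{-1}\le\bar\mu_{s+1}\le\bar\mu_p\le J$, and hence $\kappa_{s+1,p}(\bar Q)\le J\Lambda$.

**(b)** Every eigenvalue of $M^{-1}Q$ lies in $[\Lambda^{-1},J+1]$.

**(c)** If $s\ge1$ and every $S\in\mathcal S_1$ is thick with $A_S$ injective, then $\bar\mu_s\le C\|T\|/(\omega_-\log^2n)$.

Part (a) extends the type of bound proved by PPZ to Model 1. Part (c) shows that fewer than $s$ eigenvalues cannot in general be discarded. Part (b) can be inserted in (2), which gives a bound on the total cost.

**Corollary 1.** On the event of Theorem 1, for every right-hand side and starting point, CG with preconditioner (3) reduces the $Q$-norm error by a factor $\epsilon\in(0,1/2]$ within

$$
\left\lceil\tfrac12\sqrt{(J+1)\Lambda}\,\log(2/\epsilon)\right\rceil
$$

iterations. If $\omega_+/\omega_-$ and $\omega_+/T_*$ are bounded, the total cost, including setup, is $O(N\log(1/\epsilon))$ with probability tending to one.

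**Remark 1.** The bound does not involve the prior precisions of thick terms. By continuity, it allows flat priors on those terms whenever $Q$ remains invertible. Non-diagonal $T_S$ can be handled by building $M$ from their diagonals. The loss is a constant factor when each $T_S$ is within constant factors of its diagonal.

**Remark 2.** The theorem also covers exactly $N=n$ independent, identically distributed observations. Conditioning the Poisson design on its total multiplies the failure probability by $O(\sqrt n)$.

The difficulty in the proof comes from thin terms. Some of their cells are nearly empty, some are overfull, and some contain nearly collinear covariates. Consequently $V^\top V$ need not be comparable to its mean. We compare the two only on typical cells, and we show by a combinatorial argument that the other cells are almost orthogonal to the remaining terms.

The next example shows that the dependence on $T_*$ has the right order, and that the correction $H$ is needed.

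**Example 1.** Take the additive random-intercept model with $K=3$, $G_1=G_2=n$ and $G_3=\lceil\sqrt n\rceil$. Use Poisson counts with $m_g=n/G_{[K]}$, and let $\Omega=I$ and $T=tI$.

**Proposition 2.** In Example 1, each of the following holds with probability tending to one.

**(a)** Both $\kappa_{s+1,p}(\bar Q)$ and the condition number of $M^{-1}Q$ are at least $1+1/t$.

**(b)** For $t=1$ and any fixed $k$, there is a right-hand side for which $k$ iterations of Jacobi preconditioned CG fail to halve the $Q$-norm error.

In (b), the effective condition number $\kappa_{4,p}(\bar Q)$ is bounded by Theorem 1. A bounded effective condition number is therefore not enough for a bounded iteration count, even with only three discarded eigenvalues.

### 4.4. Fixed designs and pairwise connectivity

For a given design, the pairwise connectivity condition of PPZ has a conditional version that is compatible with interactions. Let $P_S$ be the orthogonal projection of $\mathbb R^N$ onto the vectors that are constant on each cell of $S$, and put

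$$
\lambda=\max_{S\ne S'}\|P_SP_{S'}-P_{S\cap S'}\|.
$$

This measures the expansion of the bipartite graph between $S$ and $S'$ separately within each cell of $S\cap S'$. A nested pair contributes zero. The case $\lambda=0$ is that of orthogonal designs (Tjur, 1984).

**Theorem 2.** Suppose that $x_i=A_S=1$, $\Omega=\tau I$, and that $\mathcal S=\mathcal S_1$ is closed under intersections. Suppose that each term is incomparable under inclusion with at most $\Delta$ others. If $\Delta\lambda<1$, then for all $T$ and $\tau$,

$$
\bar\mu_{s+1}\ge1-\Delta\lambda,\qquad \kappa_{s+1,p}(\bar Q)\le \frac{J}{1-\Delta\lambda}.
$$

For two additive factors, the first inequality is the lower estimate behind Theorem 4 of PPZ.

**Remark 3.** Additive models have $\Delta=K-1$, whereas Theorem 6 in the arXiv version of PPZ is stated with $\sqrt{K-1}$. The smaller constant is not valid. Observe once each cell of a $3\times3\times3$ table, except the three cells $(g,g,g)$. Then $\lambda=1/8$. As $T\to0$, the eigenvalues of $\bar Q$ tend to $0,\,3/4,\,9/8,\,4$, with multiplicities $3,2,4,1$. The bound $1-\Delta\lambda$ is attained, and $\kappa_{4,p-2}\to3/2$, while the bound stated there is below $1.43$. Our proofs do not use that theorem.

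## 5. Comparison with existing works

Besides PPZ, the closest work is Kündig and Sigrist (2025). They analyze diagonal and symmetric successive over-relaxation preconditioners for random intercepts, and they bound effective condition numbers for two factors on random biregular graphs. Scalability has also been proved for collapsed Gibbs samplers under balance conditions (Papaspiliopoulos et al., 2020, 2023), and for two-factor backfitting with growing level counts (Ghosh et al., 2022). These analyses of crossed designs do not include interaction terms.

Sharp spectral results are known for several sparse graph models (Brito et al., 2022; Dogon and Maor, 2026). They concern a single random graph, while the terms of Model 1 share factors and induce dependent graphs. Stochastic dual coordinate ascent (Shalev-Shwartz and Zhang, 2013) applies to arbitrary designs. It gives no spectral bound, and its guarantee deteriorates with the smallest prior precision over all terms.

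Several ideas used here come from earlier work.

- Adding a null-space correction to a smoother is an established device for nearly singular systems (Hiptmair, 1998; Lee et al., 2007). Deflation has been used for mixed model equations (Vandenplas et al., 2019).
- Separating atypical vertices from a well-behaved core follows Feige and Ofek (2005), Coja-Oghlan (2007) and Le et al. (2017).
- The passage from discrepancy to operator norm is in the spirit of Bilu and Linial (2006).
- The assignment of edges to endpoints is due to Hakimi (1965), and inequality (8) to Stewart (1989) and Todd (1990).

If all terms are thick, the probabilistic part of our proof can be replaced by the matrix Chernoff inequality (Tropp, 2012). With thin terms, that route loses logarithmic factors.

## 6. Discussion

On the designs considered here, interactions and nesting harm the conditioning only through aliasing that can be read from the model formula. Once this aliasing is corrected, CG has linear cost.

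The results have limits. The constant in Theorem 1 is not explicit, so the theorem does not sharpen the numerical bound of PPZ for biregular graphs. Assumption 1 excludes heavy-tailed level frequencies, and our representation of nesting requires a common number of sublevels. The bound depends on the range of the weights, which can grow with $N$ under Pólya–Gamma augmentation. Finally, the analysis is in exact arithmetic, and we have not tested (3) numerically.

## References

Bilu, Y. and Linial, N. (2006). Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica*, 26.

Brito, G., Dumitriu, I. and Harris, K. D. (2022). Spectral gap in random bipartite biregular graphs and applications. *Combin. Probab. Comput.*, 31.

Coja-Oghlan, A. (2007). On the Laplacian eigenvalues of $G_{n,p}$. *Combin. Probab. Comput.*, 16.

Dogon, A. and Maor, G. (2026). Strong convergence for zig-zag products and typical spectra of irregular graphs. arXiv:2611.09732.

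Feige, U. and Ofek, E. (2005). Spectral techniques applied to sparse random graphs. *Random Structures Algorithms*, 27.

Ghitza, Y. and Gelman, A. (2013). Deep interactions with MRP. *Amer. J. Political Sci.*, 57.

Ghosh, S., Hastie, T. and Owen, A. B. (2022). Backfitting for large scale crossed random effects regressions. *Ann. Statist.*, 50.

Hakimi, S. L. (1965). On the degrees of the vertices of a directed graph. *J. Franklin Inst.*, 279.

Hiptmair, R. (1998). Multigrid method for Maxwell's equations. *SIAM J. Numer. Anal.*, 36.

Kündig, P. and Sigrist, F. (2025). Scalable Krylov subspace methods for generalized mixed-effects models with crossed random effects. arXiv:2505.09552.

Le, C. M., Levina, E. and Vershynin, R. (2017). Concentration and regularization of random graphs. *Random Structures Algorithms*, 51.

Lee, Y.-J., Wu, J., Xu, J. and Zikatanov, L. (2007). Robust subspace correction methods for nearly singular systems. *Math. Models Methods Appl. Sci.*, 17.

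Pandolfi, A., Papaspiliopoulos, O. and Zanella, G. (2024). Conjugate gradient methods for high-dimensional GLMMs. arXiv:2411.04729. Numbering follows the October 2025 version.

Papandreou, G. and Yuille, A. L. (2010). Gaussian sampling by local perturbations. *NeurIPS*, 23.

Papaspiliopoulos, O., Roberts, G. O. and Zanella, G. (2020). Scalable inference for crossed random effects models. *Biometrika*, 107.

Papaspiliopoulos, O., Stumpf-Fétizon, T. and Zanella, G. (2023). Scalable Bayesian computation for crossed and nested hierarchical models. *Electron. J. Stat.*, 17.

Saad, Y. (2003). *Iterative Methods for Sparse Linear Systems*, second edition. SIAM.

Shalev-Shwartz, S. and Zhang, T. (2013). Stochastic dual coordinate ascent methods for regularized loss minimization. *J. Mach. Learn. Res.*, 14.

Stewart, G. W. (1989). On scaled projections and pseudoinverses. *Linear Algebra Appl.*, 112.

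Tjur, T. (1984). Analysis of variance models in orthogonal designs. *Internat. Statist. Rev.*, 52.

Todd, M. J. (1990). A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Oper. Res.*, 38.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12.

Vandenplas, J., Calus, M. P. L., Eding, H. and Vuik, C. (2019). A second-level diagonal preconditioner for single-step SNPBLUP. *Genet. Sel. Evol.*, 51.

## Appendix A. List of symbols

| Symbol | Meaning |
|---|---|
| $\lVert u\rVert^2$ | $\sum_S\sum_a\lvert u_S(a)\rvert^2$ |
| $\lVert u\rVert_{\rm thin}^2$ | The same sum over thin terms |
| $\lVert u\rVert_d^2$ | $\sum_Sd_S\lVert u_S\rVert^2$ |
| $\mathcal E(u)$ | $\sum_S\lVert V_Su_S\rVert^2$ |
| $U,\ U_*$ | $V^\top V$ and its expectation |
| $\mathcal Z^\perp$ | $\{u:u^\top Tz=0\text{ for all }z\in\mathcal Z\}$ |
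| $\operatorname{avg}$ | Unweighted average over cells |

## Appendix B. Proofs

Vectors are extended by zero to the omitted cells. Constants $C$ may change from line to line and have the dependencies stated in Theorem 1. We write $C_\alpha$ when a constant also depends on the parameter $\alpha$ introduced below. Throughout, $n$ is sufficiently large.

### B.1. Proof of Proposition 1

Components with different $R$ are orthogonal under the unweighted average. Hence, for vectors supported on $\mathcal S_1$,

$$
b^\top z=\sum_R\operatorname{avg}\,(b^R)^\top G^Rz^R,\qquad
u^\top Tz=\sum_R\operatorname{avg}\,(u^R)^\top G^RT^Rz^R. \tag{5}
$$

The $R$-component of $\sum_SA_Sz_S$ is $A^Rz^R$. Thus $z\in\mathcal Z$ exactly when each $z^R$ takes values in $\ker A^R$. The scalar $R$-components form a space of dimension $\prod_{k\in R}(G_k-1)$, which gives the formula for $s$.

The vector $Hb$ minimizes $z^\top Tz-2b^\top z$ over $\mathcal Z$. By (5), minimizing separately for each $R$ and each cell gives (4). This minimizer is a constant matrix times $b^R$, so it has the required zero averages.

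The components of a table are found, and recombined, by a bounded number of passes over it. This costs $O(G_S)=O(n)$ for $S\in\mathcal S_1$. Forming and inverting the blocks of $D$ costs $O(N+n)$. ∎

### B.2. The main estimate

**Proposition 3.** With probability at least $1-n^{-2}$, for all $T$ and all $u\in\mathcal Z^\perp$,

$$
\mathcal E(u)\le C\big(\|Vu\|^2+\|u\|_{\rm thin}^2\big). \tag{6}
$$

**Tail bounds.** Consider a fixed set of cells of $[K]$. Let $Y$ be the number of observations in it, with $\mathbb EY\le\mu$. Let $W$ be the centered sum of $y(x_i)$ over those observations, where $|y|\le1$.

For both Poisson and Bernoulli counts, $\log\mathbb Ee^{\pm\beta W}\le\mu(e^\beta-1-\beta)$ for $\beta>0$. The Bennett and Chernoff bounds follow:

$$
\mathbb P(|W|>t)\le2\exp\{-\tfrac t2\log(1+t/\mu)\},\qquad
\mathbb P(Y\ge t)\le(e\mu/t)^t. \tag{7}
$$

**Removal of very sparse terms.** Suppose that $d_S\le n^{-\delta/2}$. The probability that some cell of $S$ has at least $m$ observations is at most

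$$
G_S(eBd_S)^m=n(eB)^md_S^{m-1}.
$$

This is $O(n^{-3})$ for a large constant $m$. Outside this event, $\|V_Su_S\|^2\le m\|u_S\|^2$. Such terms are thin and lie outside $\mathcal S_1$. By the triangle inequality, it suffices to prove (6) after deleting them from the model.

We may therefore assume that $d_S>n^{-\delta/2}$, and so $G_S\le n^2$, for every term. A thin term $S$ is then contained in no other term. Indeed, a term $S'\supsetneq S$ would be thin, and Assumption 2 would give $d_{S'}\le n^{-\delta}\log^2n$. It follows that

$$
G_{S\setminus S'}\ge n^\delta\qquad\text{whenever }S\text{ is thin and }S'\ne S. \tag{$*$}
$$

**Lemma 1.** For every $T$ and every $v\in\mathcal Z^\perp$, we have $\|v\|_d^2\le C(v^\top U_*v+\|v\|^2)$.

*Proof.* For any fixed matrix $A$ there is $\chi(A)<\infty$ such that, for every positive diagonal matrix $\Gamma$,

$$
|w|\le\chi(A)\,|Aw|\qquad\text{whenever }\Gamma w\perp\ker A. \tag{8}
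$$

Otherwise there are unit vectors $w_j$ and matrices $\Gamma_j$ with $\Gamma_jw_j\perp\ker A$ and $Aw_j\to0$. Along a subsequence, $w_j\to w\in\ker A$ with $|w|=1$. For large $j$, the vectors $w_j$ and $w$ have the same signs on the support of $w$. Then $w^\top\Gamma_jw_j>0$, a contradiction.

By (5), $v\in\mathcal Z^\perp$ exactly when

$$
G^RT^Rv^R(a)\perp\ker A^R\qquad\text{for all }R\text{ and }a. \tag{9}
$$

Only finitely many matrices $A^R$ can occur. Thus (8) gives

$$
\sum_{S\in\mathcal S_1}d_S\|v_S\|^2=n\sum_R\operatorname{avg}|v^R|^2
\le Cn\sum_R\operatorname{avg}|A^Rv^R|^2
=Cn\operatorname{avg}\Big|\sum_{S\in\mathcal S_1}A_Sv_S\Big|^2.
$$

For $S\notin\mathcal S_1$, we have $n\operatorname{avg}|A_Sv_S|^2\le d_S\|v_S\|^2\le\|v_S\|^2$. Finally, Assumption 1 gives $n\operatorname{avg}|\sum_{S\in\mathcal S}A_Sv_S|^2\le B\,v^\top U_*v$. The triangle inequality completes the proof. ∎

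**Regular cells.** Fix $\alpha\in(0,1/(2B)]$, and put

$$
\gamma=\Big(\frac{\alpha}{eB}\Big)^2,\qquad C_1=\lceil8+28/\delta\rceil.
$$

Let $L$ be a large constant depending on $\alpha$. For a cell $a$ of a term $S$, let $N_a$ be its number of observations and let $\Sigma_a=\sum_{i\in a}x_ix_i^\top$. Call $a$ *regular* if

$$
|N_a-\mathbb EN_a|\le\alpha(d_S+L),\qquad \|\Sigma_a-\mathbb E\Sigma_a\|\le\alpha(d_S+L).
$$

Next take distinct terms $S,S'$ and a cell $r$ of $S\cap S'$. Write $d=d_S$ and $d'=d_{S'}$. Let $\mathcal X$ and $\mathcal X'$ be the sets of cells of $S$ and $S'$ that restrict to $r$. The observations in $r$ form the edges of a bipartite multigraph between $\mathcal X$ and $\mathcal X'$.

For $X\subseteq\mathcal X$ and $X'\subseteq\mathcal X'$, we use the following notation.

- $N(X,X')$ is the number of edges between $X$ and $X'$.
- $W_{jl}(X,X')$ is the centered sum of $x_{ij}x_{il}$ over these edges.
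- $\operatorname{vol}X=(d+L)|X|$ and $\operatorname{vol}X'=(d'+L)|X'|$.
- $X$ is *small* if $|X|/|\mathcal X|\le\gamma/(1+d)^2$. The same definition, with $d'$, applies to $X'$.

**Lemma 2.** The constant $L$ can be chosen so that, with probability $1-O(n^{-3})$, the following hold for all $S,S',r,X,X'$.

1. Thick terms have no irregular cells. If $S$ is thin, the irregular cells in $\mathcal X$ form a small set.
2. $|W_{jl}(X,X')|\le\alpha\max(\operatorname{vol}X,\operatorname{vol}X')$ for all $j,l$.
3. If $S$ is thin and $X$ is small, then $N(X,X')\le C_1(|X|+|X'|)+\alpha d'|X'|$. If $X'$ is also small, then $N(X,X')\le C_1(|X|+|X'|)$.

*Proof.* Here $c>0$ may depend on $\alpha$, but not on $L$.

*Part 1.* Apply (7) to $N_a$ and to the entries of $\Sigma_a$, with $\mu=B(d+L)$. A cell is irregular with probability at most $2(q^2+1)e^{-c(d+L)}$. A union bound settles the thick terms.

For large $L$, this probability is at most $\gamma/(e^2(1+d)^2)$ for all $d\ge0$. Distinct cells of a term are independent. By the Chernoff bound, $\mathcal X$ contains more than $k=\gamma|\mathcal X|/(1+d)^2$ irregular cells with probability at most $e^{-k}$. For thin $S$, $(*)$ gives $k\ge n^{\delta/2}$. A union bound over $r$ finishes this part.

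For the other parts we may take $X$ and $X'$ nonempty. Set

$$
\xi=|X|/|\mathcal X|,\qquad \xi'=|X'|/|\mathcal X'|,\qquad \zeta=\min(\xi,\xi').
$$

By Assumption 1,

$$
\mathbb EN(X,X')\le\mu:=Bd|X|\xi'=Bd'|X'|\xi.
$$

There are at most $(e/\zeta)^{|X|+|X'|}$ pairs of sets with given sizes. For each pair of terms, there are at most $G_{S\cup S'}\le n^4$ choices of $r$ and of the two sizes. It is therefore enough to bound the failure probability for each such choice by $O(n^{-7})$.

*Part 2.* Let $v=\max(\operatorname{vol}X,\operatorname{vol}X')$, so that $\mu\le Bv\zeta$. By (7), a given pair fails with probability at most

$$
2q^2\exp\Big\{-\frac{\alpha v}2\log\Big(1+\frac{\alpha}{B\zeta}\Big)\Big\}\le2q^2e^{-cv\log(e/\zeta)}.
$$

We have $|X|+|X'|\le2v/L$. For $L\ge4/c$, the union over pairs of the given sizes thus has probability at most $2q^2e^{-(c/2)v\log(e/\zeta)}$.

If $S$ is thick, then $v\ge\log^2n$. If $S$ is thin, then $(*)$ gives

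$$
v\log(e/\zeta)\ge L|X|\log(e|\mathcal X|/|X|)\ge L\delta\log n.
$$

Both cases give $O(n^{-7})$ for large $L$.

*Part 3.* Let $t$ be the claimed upper bound. In the first case, $t\ge|X|$ and $t\ge\alpha d'|X'|$. Since $X$ is small,

$$
\frac{e\mu}t\le eB\min(d\xi',\xi/\alpha)\le\gamma^{-1/2}(1+d)\zeta\le\zeta^{1/2}.
$$

In the second case, $t\ge\max(|X|,|X'|)$ and both sets are small, so

$$
\frac{e\mu}t\le eB\,(d\xi\,d'\xi')^{1/2}\le eB\gamma^{1/2}(\xi\xi')^{1/4}\le\zeta^{1/4}.
$$

Also $\zeta\le\gamma\le e^{-2}$, and hence $e/\zeta\le\zeta^{-2}$. By (7), the failure probability for the given sizes is at most

$$
\zeta^{(C_1/4-2)(|X|+|X'|)}\le\big(\xi^{|X|}\big)^{C_1/4-2}\le|\mathcal X|^{-(C_1/4-2)}\le n^{-7}.
$$

The middle step uses that $k\mapsto(k/|\mathcal X|)^k$ decreases on $[1,|\mathcal X|/e]$. The last step uses $(*)$. ∎

From now on, work on the event of Lemma 2. All remaining steps are deterministic, and so they hold for every $T$ at once. Write $u=u^\circ+u^\bullet$, where $u^\circ$ is the restriction of $u$ to regular cells.

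**Lemma 3.** For every $u$,

$$
|u^{\circ\top}(U-U_*)u^\circ|\le C\alpha^{1/4}\big(\|u^\circ\|_d^2+L\|u\|^2\big).
$$

*Proof.* The diagonal blocks satisfy the bound by the definition of regularity.

Fix distinct $S,S'$, a cell $r$ and indices $j,l$, and write $W=W_{jl}$. If $X$ and $X'$ consist of regular cells, then

$$
|W(X,X')|\le N(X,X')+\mathbb EN(X,X')\le3B\min(\operatorname{vol}X,\operatorname{vol}X').
$$

Combining this with Lemma 2(2) gives

$$
|W(X,X')|\le3B\alpha^{1/4}(\operatorname{vol}X)^{3/4}(\operatorname{vol}X')^{1/4}. \tag{10}
$$

The same inequality holds with the two exponents exchanged.

Let $f$ and $h$ be nonnegative functions supported on the regular cells of $\mathcal X$ and $\mathcal X'$. Then

$$
\sum_{a,a'}f(a)h(a')W(\{a\},\{a'\})=\int_0^\infty\!\!\int_0^\infty W(\{f>y\},\{h>t\})\,dy\,dt.
$$

Put $v_y=\operatorname{vol}\{f>y\}$ and $v'_t=\operatorname{vol}\{h>t\}$. On the region $t\le y$, use (10) together with

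$$
v_y^{3/4}(v'_t)^{1/4}\le(y^2v_y+t^2v'_t)\,y^{-3/2}t^{-1/2}.
$$

The integral of the right-hand side over that region is

$$
\int_0^\infty2yv_y\,dy+\int_0^\infty2tv'_t\,dt=(d+L)\|f\|^2+(d'+L)\|h\|^2.
$$

On the region $t>y$, use the exchanged exponents. In total, the bilinear form is at most $6B\alpha^{1/4}\{(d+L)\|f\|^2+(d'+L)\|h\|^2\}$ in absolute value.

Apply this to the positive and negative parts of $(A_Su_S^\circ)_j$ and $(A_{S'}u_{S'}^\circ)_l$. Summing over $j,l,r$ and the pairs of terms proves the lemma. ∎

**Lemma 4.** For every $u$,

$$
\Big|\|Vu\|^2-\|Vu^\circ\|^2-\mathcal E(u^\bullet)\Big|
\le C\,\mathcal E(u)^{1/2}\big(\alpha\|u^\circ\|_d^2+\|u\|^2\big)^{1/2}.
$$

*Proof.* Put $f_S=V_Su_S$. The vectors $V_Su_S^\circ$ and $V_Su_S^\bullet$ have disjoint supports. The difference on the left is therefore the sum of $f_S(i)f_{S'}(i)$ over ordered pairs $S\ne S'$ and over the observations for which at least one of the two cells is irregular.

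Fix $S,S',r$. Consider first the edges whose $S$-cell is irregular and whose $S'$-cell is regular. Give capacity $C_1$ to the former cells and $C_1+\lceil\alpha d'\rceil$ to the latter. By Lemma 2(1) and (3), the size of any set of these edges is at most the total capacity of its endpoints. Hall's marriage theorem then assigns each edge to one of its endpoints without exceeding any capacity.

The same argument applies with $S$ and $S'$ exchanged. For edges with two irregular endpoints, the second bound in Lemma 2(3) gives an assignment with capacity $C_1$ on both sides.

Let $I_S$ and $I_{S'}$ be the sets of observations assigned to cells of $S$ and of $S'$, over all $r$. Since $|f_S(i)|\le|u_S(g_{i,S})|$,

$$
\sum_{i\in I_S}f_S(i)^2\le\alpha d_S\|u_S^\circ\|^2+(2C_1+1)\|u_S\|^2.
$$

By Cauchy–Schwarz, $\sum_{i\in I_S}|f_S(i)f_{S'}(i)|$ is at most $\|f_{S'}\|$ times the square root of this quantity. Treat $I_{S'}$ in the same way, and sum over the pairs of terms. ∎

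Restriction to regular cells need not preserve $\mathcal Z^\perp$. The last lemma controls the defect.

**Lemma 5.** There is $C_0\ge1$, independent of $\alpha$, such that for every $u\in\mathcal Z^\perp$,

$$
\|u^\circ\|_d^2\le C_0\big(u^{\circ\top}U_*u^\circ+\|u\|^2\big).
$$

*Proof.* For thin $S\in\mathcal S_1$, let $y_S$ be the sum of the components $(u_S^\bullet)^R$ for which $R$ is also contained in another term of $\mathcal S_1$. Set $y_S=0$ for all other terms, and let $v=u^\circ+y$.

We check (9) for $v$. If $R$ lies in at least two terms of $\mathcal S_1$, then $v^R=u^R$, because thick terms have no irregular cells.

If $R$ lies in only one such term $S$, then $A^R=A_S$. A vector supported on one cell of $S$, with value in $\ker A_S$, belongs to $\mathcal Z$. Hence every value of $u_S$ is $T_S$-orthogonal to $\ker A_S$. The values of $v_S^R$ are linear combinations of those of $u_S$, so (9) holds again. Thus $v\in\mathcal Z^\perp$.

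Let $\Pi_{S,S'}$ average a table on $S$ over the factors in $S\setminus S'$. This is the orthogonal projection onto the components with $R\subseteq S\cap S'$. By Lemma 2(1), and by Cauchy–Schwarz within each set $\mathcal X$,

$$
\|y_S\|^2\le\sum_{S'\ne S}\|\Pi_{S,S'}u_S^\bullet\|^2\le\frac{J}{(1+d_S)^2}\|u_S\|^2.
$$

Therefore $\|y\|^2$ and $\|y\|_d^2$ are both at most $J\|u\|^2$. Assumption 1 also gives $y^\top U_*y\le BJ\|y\|_d^2$. Apply Lemma 1 to $v$, and use the triangle inequality in each of the three seminorms. ∎

*Proof of Proposition 3.* Let $u\in\mathcal Z^\perp$ and put $\Phi=\|u^\circ\|_d^2+\mathcal E(u^\bullet)$. A regular cell of $S$ has at most $2B(d_S+L)$ observations, so

$$
\mathcal E(u)\le2B(\Phi+L\|u\|^2). \tag{11}
$$

By (11) and the inequality $\sqrt{ab}\le\alpha^{1/2}a+\alpha^{-1/2}b$, the right-hand side in Lemma 4 is at most $C\alpha^{1/2}\Phi+C_\alpha\|u\|^2$. Lemmas 3, 4 and 5 now give

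$$
\|Vu\|^2\ge\big(C_0^{-1}-C\alpha^{1/4}\big)\Phi-C_\alpha\|u\|^2.
$$

Neither $C_0$ nor $C$ depends on $\alpha$. Fix $\alpha$ so that $C\alpha^{1/4}\le1/(2C_0)$, and then fix $L$ as in Lemma 2. We obtain $\Phi\le C(\|Vu\|^2+\|u\|^2)$.

All cells of thick terms are regular, so

$$
\|u\|^2\le\|u\|_{\rm thin}^2+\Phi/\log^2n.
$$

For large $n$ the last term can be absorbed. Hence $\Phi+\|u\|^2\le C(\|Vu\|^2+\|u\|_{\rm thin}^2)$, and (11) yields (6). The total failure probability is $O(n^{-3})$, which is at most $n^{-2}$ for large $n$. ∎

### B.3. Proof of Theorem 1 and Corollary 1

*Upper bounds.* Cauchy–Schwarz over the $J$ terms gives $Q\preceq JD$, so $\bar\mu_p\le J$. Since $Z^\top QZ=Z^\top TZ$, the matrix $Q^{1/2}HQ^{1/2}$ is an orthogonal projection. The eigenvalues of $M^{-1}Q$ are therefore at most $J+1$.

*Lower bounds.* Write $\theta=u+z$ with $u\in\mathcal Z^\perp$ and $z\in\mathcal Z$. Then $Vu=V\theta$ and $u^\top Tu+z^\top Tz=\theta^\top T\theta$. By (6),

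$$
\begin{aligned}
u^\top Du+z^\top Tz&\le\theta^\top T\theta+\omega_+\mathcal E(u)\\
&\le\Big(1+\frac{C\omega_+}{T_*}\Big)\theta^\top T\theta+\frac{C\omega_+}{\omega_-}\,\theta^\top V^\top\Omega V\theta
\ \le\ \Lambda\,\theta^\top Q\theta.
\end{aligned}\tag{12}
$$

The space $\mathcal Z^\perp$ has codimension $s$. Taking $z=0$ in (12) and applying the Courant–Fischer theorem proves (a).

For any $b$, Cauchy–Schwarz gives

$$
b^\top\theta\le(b^\top D^{-1}b+b^\top Hb)^{1/2}\,(u^\top Du+z^\top Tz)^{1/2}.
$$

Choose $b=M\theta$ and use (12). This gives $\theta^\top M\theta\le\Lambda\,\theta^\top Q\theta$, which proves (b).

*Part (c).* Every cell $a$ of a thick term is regular, and $\alpha\le1/(2B)$. Thus

$$
\Sigma_a\succeq\{d_S/B-\alpha(d_S+L)\}I\succeq\frac{d_S}{3B}I.
$$

Injectivity of the matrices $A_S$ gives $z^\top Dz\ge C^{-1}\omega_-(\log^2n)\|z\|^2$ on $\mathcal Z$. On the same space, $z^\top Qz\le\|T\|\|z\|^2$. The Courant–Fischer theorem gives (c).

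Corollary 1 follows from (b), (2) and the inequality $(\sqrt\kappa-1)/(\sqrt\kappa+1)\le e^{-2/\sqrt\kappa}$. Each iteration costs $O(N+n)$ by Proposition 1, and $N\asymp n$ with probability tending to one by (7). ∎

### B.4. Proof of Proposition 2

Factors 1 and 2 define a bipartite multigraph with independent Poisson$(1/n)$ edge multiplicities. Fix $m\ge1$, and count the components that are stars with center in factor 1 and $m$ simple edges. The mean of this count is $(1+o(1))\,ne^{-m-1}/m!$, and its second moment is asymptotic to the square of its mean. The count is therefore of order $n$ with probability tending to one.

*(a)* For each component with $m=1$, let $v$ take the values $1$ and $-1$ on its two levels, and zero elsewhere. Then $Qv=tv$ and $Dv=(t+1)v$. These vectors span a space of dimension greater than $s=3$, so $\bar\mu_{s+1}\le t/(t+1)$.

That space also contains a nonzero vector annihilated by $H$. It is an eigenvector of $M^{-1}Q$ with eigenvalue $t/(t+1)$. Finally, $\lambda_{\max}(M^{-1}Q)\ge\bar\mu_p\ge1$.

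*(b)* Each $m$-star gives the eigenvalue $\nu_m=1+\sqrt{m/(2m+2)}$ of the principal submatrix of $\bar Q$ on factors 1 and 2. Its multiplicity exceeds $G_3+1$. Some nonzero vector in this eigenspace, extended by zero, is therefore annihilated by the remaining rows of $\bar Q$. It follows that the distinct numbers $\nu_1,\dots,\nu_{k+1}$ are eigenvalues of $\bar Q$.

The vector equal to $-1$ on the intercept and to $1$ on factor 3 shows that $\bar\mu_1\le(G_3+1)/(2N)\to0$.

Choose an initial error of unit $Q$-norm. Put half of its squared norm on $\bar\mu_1$, and divide the rest equally among $\nu_1,\dots,\nu_{k+1}$. After $k$ iterations, the squared error is the minimum of

$$
\frac12\phi(\bar\mu_1)^2+\frac1{2(k+1)}\sum_{m=1}^{k+1}\phi(\nu_m)^2
$$

over polynomials $\phi$ of degree at most $k$ with $\phi(0)=1$.

This minimum is at most one. By interpolation at the $\nu_m$, the coefficients of the minimizer are bounded in terms of $k$ alone. Hence $\phi(\bar\mu_1)\to1$, and the squared error is at least $1/2-o(1)>1/4$. ∎

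### B.5. Proof of Theorem 2

Consider the vectors $u$ with $\sum_S\langle V_Su_S,V_Sz_S\rangle=0$ for all $z\in\mathcal Z$. They form a subspace of codimension at most $s$. Put $f_S=V_Su_S$.

For terms $R\subsetneq S$ and any table $h$ on $R$, the vector with $z_R=-h$ and $z_S(a)=h(a_R)$ lies in $\mathcal Z$. Hence $P_Rf_S=f_R$.

For any distinct terms $S,S'$, with $R=S\cap S'$, it follows that

$$
\langle f_S,f_{S'}\rangle=\|f_R\|^2+\langle f_S,(P_SP_{S'}-P_R)f_{S'}\rangle.
$$

This is nonnegative for comparable terms. For incomparable terms it is at least $-\lambda(\|f_S\|^2+\|f_{S'}\|^2)/2$.

Summing over the pairs gives $\|Vu\|^2\ge(1-\Delta\lambda)\,\mathcal E(u)$, and so $u^\top Qu\ge(1-\Delta\lambda)\,u^\top Du$. The Courant–Fischer theorem and the bound $Q\preceq JD$ complete the proof. ∎
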